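\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\man}[1]{man(#1)}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}

\title{Causal Coarsening by Hyperplanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a five-sentence proof of the Causal Coarsening Theorem of Chalupka, Perona and Eberhardt, with ``almost all'' referring to Lebesgue measure on the space of generative models. The proof uses only Fubini's theorem and the fact that a hyperplane has measure zero. The same argument proves a stronger statement, in which the causal partition and the joint law of the image and the hidden variables are prescribed. The original paper also asserts the theorem for the lower-dimensional Lebesgue measure on the models with a prescribed \emph{observational} partition. We show that this reading is false: apart from two trivial cases, almost all such models violate the conclusion.
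\end{abstract}

\section{INTRODUCTION}
Two images can predict the same behavior and still have different effects when an experimenter displays them, because a hidden variable may influence both the image and the behavior. Causal feature learning \citep{CPE15} treats such pairs as exceptional. If there are none, one experiment per class of equally predictive images determines the effect of every image.

The justification is the Causal Coarsening Theorem (CCT), Theorem~5 of \citet{CPE15}. It considers the models with a given observational partition, and says that the causal partition coarsens it outside a set of Lebesgue measure zero. The statement does not specify the measure. It could be that of the whole parameter space (the \emph{ambient} reading), or that of the lower-dimensional set of models with the given partition (the \emph{relative} reading). We make three contributions:
\begin{itemize}
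\item We prove the ambient CCT for all finite models by evaluating one linear form at one point.
\item We show that the same argument works among the models with a prescribed causal partition, which is the form the theorem takes in later work.
\item We determine exactly when the relative CCT holds: only when there is no confounder or every observational class is a single image.
\end{itemize}
The last sentence of the original proof asserts the relative reading. We therefore do not prove everything claimed there, and our third result shows that this cannot be done.

\subsection{PREVIOUS WORK}
The earlier proofs known to us follow the argument of \citet{Meek95} for faithfulness. They turn a violation into a polynomial equation, check that the polynomial is not identically zero, and apply the lemma of \citet{Okamoto73} that its zero set is then null. \citet{CPE15} fix the law of the hidden variables and the response of the behavior, and vary the mechanism that generates the image. This leads to a quadratic equation, followed by a separate elimination of parameters. \citet{CPE16} use the same strategy for high-dimensional effects.

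\citet{CEP17} state a version that fixes the causal partition and a ``confounding partition'' in place of the observational one. For this version we rely on the accounts of \citet{KW20} and \citet{HLT25}, who adapt its proof to utilities and to binned outcomes. They vary the law of the hidden variable, and again obtain a polynomial whose non-triviality requires its own argument.

We keep from these works the parametrization, the reduction to pairs of images, and the use of Fubini's theorem. The difference is that we vary the remaining block of parameters, the response of the behavior. The equation is then linear, and it is non-trivial because probabilities sum to one. There are no denominators to clear, no cases to distinguish, and no need for Okamoto's lemma.

Two earlier observations are close in spirit to our results. \citet{CBPE16} remark that the existence of non-trivial macro-variables is itself a measure-zero event. The causal hierarchy theorem \citep[see][]{II21} shows that observational distributions generically fail to determine interventional ones. We are not aware of an earlier refutation of the relative CCT.

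\subsection{CAUSAL COARSENING: AN EXAMPLE}
\label{sec:example}
A small model shows why the measure matters. Let the hidden variable $H$ be a fair bit, and let a one-pixel image $I$ equal $H$ with probability $3/4$. Let the behavior $T$ be binary, with $P(T=0\mid H,I)$ given by
\[
\begin{array}{c|cc}
 & I=0 & I=1\\ \hline
H=0 & 0.4 & 0.5\\
H=1 & 0.8 & 0.5
\end{array}
\]
Observing either image gives $T=0$ probability $0.5$, since $\frac34(0.4)+\frac14(0.8)=0.5$. Setting the image by hand gives probabilities $0.6$ and $0.5$. One observational class thus contains two causal classes.

Adding a small constant to the first column breaks the observational tie and removes the violation. This is the idea of our proof. If we allow only perturbations that preserve the tie, however, the violation persists, because $0.6\neq0.5$ is an open condition. Among the models with one observational class, the violations therefore have positive mass under \emph{every} measure that is positive on non-empty relatively open sets.

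\section{A LINEAR THEORY OF CAUSAL COARSENING}
In this section we write both partitions in terms of linear forms, define the two measures, and state the results.

\subsection{GENERATIVE MODELS: FROM PARTITIONS TO LINEAR FORMS}
We use the model of \citet{CPE15}. Hidden variables $\mathbf H$, with finitely many joint values, generate an image $I$ in a set $\mathcal I$ of size $N$. The behavior $T\in\{0,1\}$ depends on $I$ and on a subset $\mathbf H_c\subseteq\mathbf H$ of confounders. The letter $h$ ranges over the $K$ joint values of $\mathbf H_c$, with $K=1$ if there are no confounders.

A \emph{model} is a pair $(\alpha,\theta)$. The \emph{response table} $\alpha\in[0,1]^{K\times N}$ has entries $\alpha_{h,i}=P(T=0\mid h,i)$. The parameter $\theta=(\beta,\gamma)$ consists of $\beta=P(I\mid\mathbf H)$ and $\gamma=P(\mathbf H)$, and ranges over a product of simplices. We require $P(I=i)>0$ for all $i$, so that conditioning on an image is defined. This excludes only a null set of $\theta$.

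The probabilities of $T=0$ after observing image $i$, and after manipulating the image to be $i$, are
\begin{align*}
O_i(\alpha)&=P(T=0\mid I=i)=\sum_h P(h\mid i)\,\alpha_{h,i},\\
C_i(\alpha)&=P(T=0\mid \man{I=i})=\sum_h P(h)\,\alpha_{h,i}.
\end{align*}

\begin{definition}[Partitions, Violation]
Images $i$ and $j$ share a cell of the \emph{observational partition} $\Pi_o$ when $O_i=O_j$, and of the \emph{causal partition} $\Pi_c$ when $C_i=C_j$. A model is a \emph{violation} if $\Pi_c$ is not a coarsening of $\Pi_o$, that is, if $O_i=O_j$ and $C_i\neq C_j$ for some $i,j$.
\end{definition}

The weights $P(h\mid i)$ and $P(h)$ depend only on $\theta$. For fixed $\theta$ we can thus regard $O_i$ and $C_i$ as linear forms on $\mathbb R^{K\times N}$. For $A\subseteq\mathcal I$, let $\one_A$ be the table with ones in the columns of $A$ and zeros elsewhere. Each set of weights sums to one, so
\begin{equation}
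\label{eq:ones}
O_i(\one_A)=C_i(\one_A)=
\begin{cases}1&\text{if } i\in A,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
All sets of models considered below are Borel, since $O_i$ and $C_i$ are continuous in $(\alpha,\theta)$.

\subsection{TWO MEANINGS OF ``ALMOST ALL''}
\label{sec:measures}
The \emph{ambient measure} is Lebesgue measure in $(\alpha,\theta)$. It is all that Theorem~\ref{thm:cct} needs.

For the other results, fix a partition $\Pi$ of $\mathcal I$ and define, for each $\theta$, two linear spaces of tables:
\begin{align*}
V_o(\Pi)&=\{\alpha\in\mathbb R^{K\times N} : i\mapsto O_i(\alpha)\text{ is constant on each cell of }\Pi\},\\
V_c(\Pi)&=\{\alpha\in\mathbb R^{K\times N} : i\mapsto C_i(\alpha)\text{ is constant on each cell of }\Pi\}.
\end{align*}
Choose a value $h_0$ and a representative image in each cell. If $\theta$ has positive entries, as almost all $\theta$ do, the equations defining either space can be solved uniquely for the entries $\alpha_{h_0,i}$ of the non-representatives $i$. The remaining \emph{free entries} are linear coordinates on that space.

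\begin{definition}[Relative Measure]
The \emph{relative measure} on the models with $\Pi_o=\Pi$ is Lebesgue measure in $\theta$ and the free entries of $V_o(\Pi)$. On the models with $\Pi_c=\Pi$ it is defined in the same way from $V_c(\Pi)$.
\end{definition}

For $V_o(\Pi)$ these are exactly the coordinates used in the original proof. Neither relative measure is zero. Indeed, give the cells $A$ distinct values $t_A\in(0,1)$. By Eq.~\eqref{eq:ones}, the table $\sum_A t_A\one_A$ has $\Pi_o=\Pi_c=\Pi$. All nearby tables in $V_o(\Pi)$ are then response tables with $\Pi_o=\Pi$, and likewise for $V_c(\Pi)$ and $\Pi_c$.

\subsection{THE CAUSAL COARSENING THEOREM}

\begin{theorem}[Causal Coarsening]
\label{thm:cct}
The violations have ambient measure zero. In particular, for any given $\Pi_o$, the models that induce it have a causal partition that coarsens it, except for a set of ambient measure zero.
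\end{theorem}

The proof is in Appendix~\ref{app:cct}. It observes that (1) a violation needs a tie $O_i=O_j$, (2) each tie is a hyperplane in $\alpha$ by Eq.~\eqref{eq:ones}, and (3) finitely many hyperplanes have measure zero.

The proof also exposes a weakness of the ambient statement: almost no model has any ties at all. The next theorem remains informative when the causal classes are large.

\begin{theorem}[Fixed Causal Partition]
\label{thm:causal}
Fix any $\theta$ and any partition $\Pi$. Let $V$ be $V_c(\Pi)$, or any linear subspace of it that contains $\one_A$ for every cell $A$ of $\Pi$. The violations in $V$ lie in at most $\binom N2$ hyperplanes of $V$. Consequently, the violations have relative measure zero among the models with $\Pi_c=\Pi$.
\end{theorem}

This is also proved in Appendix~\ref{app:cct}. We add two comments. First, the theorem holds for every $\theta$, so it survives any restriction on $\theta$. Fixing the confounding partition, which groups images $i$ with the same function $P(i\mid\mathbf H)$, is such a restriction. We thus recover the version of \citet{CEP17}, as stated in \citet[Theorem~3]{HLT25}, with Lebesgue measure on the free parameters.

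Second, the freedom to choose $V$ covers models with shared parameters. In the running example of \citet{CPE15}, $\alpha_{h,i}$ depends only on a binary confounder and on whether $i$ has a horizontal bar. These tables form a four-dimensional space $V$ that satisfies the hypothesis, with $\Pi$ recording the presence of the bar.

\subsection{FIXING THE OBSERVATIONAL PARTITION}
If the observational partition is prescribed in place of the causal one, the conclusion is reversed.

\begin{theorem}[Fixed Observational Partition]
\label{thm:obs}
Let $\Pi$ be a partition of $\mathcal I$.
\begin{enumerate}
\item If $K=1$, or if all cells of $\Pi$ are singletons, no model with $\Pi_o=\Pi$ is a violation.
\item Otherwise, almost all models with $\Pi_o=\Pi$, in the relative measure, have only singleton causal classes, and are therefore violations.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:obs} proves this by another hyperplane argument, and locates the step at which the original proof fails.

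\section{DISCUSSION}
Adding a constant to the response probabilities of a set of images shifts their observational and causal probabilities by that same constant. Such a shift preserves a causal class while breaking any accidental observational tie with another class. This is all that the CCT requires.

The results also clarify when one experiment per observational class is enough. If the causal classes are given first and the response table is otherwise generic, Theorem~\ref{thm:causal} justifies the procedure. If only the observational classes are given and a confounded model is otherwise generic, Theorem~\ref{thm:obs} shows that the procedure merges images with different effects. Its validity thus rests on an assumption about why the observational ties are present.

\section{APPENDIX: PROOF OF THE CAUSAL COARSENING THEOREM}
\label{app:cct}
We begin with the ambient statement, and then repeat the argument with a cell in place of a single image.

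\begin{proof}[Proof of Theorem~\ref{thm:cct}]
Fix $\theta$. A violation satisfies $(O_i-O_j)(\alpha)=0$ for some $i\neq j$. The linear form $O_i-O_j$ takes the value $\sum_hP(h\mid i)=1$ at $\one_{\{i\}}$, so its kernel is a hyperplane. The violating tables thus lie in finitely many hyperplanes and form a null set. Integrating over $\theta$ gives the claim by Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:causal}]
By Eq.~\eqref{eq:ones}, $V_c(\Pi)$ itself contains $\one_A$ for every cell $A$. Let $\alpha\in V$ be a violation, with $O_i(\alpha)=O_j(\alpha)$ and $C_i(\alpha)\neq C_j(\alpha)$. Since $V\subseteq V_c(\Pi)$, the cell $A$ of $i$ does not contain $j$. By Eq.~\eqref{eq:ones}, $O_i-O_j$ takes the value $1$ at $\one_A\in V$. Its kernel in $V$ is therefore a hyperplane of $V$ containing $\alpha$, and there are at most $\binom N2$ such kernels. For the last assertion, take $V=V_c(\Pi)$ and integrate over $\theta$.
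\end{proof}

\section{APPENDIX: PROOF OF THE FIXED OBSERVATIONAL PARTITION THEOREM}
\label{app:obs}

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
If $K=1$ then $O_i=C_i$ for all $i$. Also, every partition coarsens the partition into singletons. This proves the first part.

In the second part we have $K\geq2$ and $N\geq2$. Fix a value $h_0$. We claim that almost all $\theta$ satisfy
\begin{equation}
\label{eq:confounded}
P(h_0\mid i)\neq P(h_0)\qquad\text{for all } i.
\end{equation}
Fix $\gamma$ with positive entries, so that $0<P(h_0)<1$. Equality for the image $i$ is equivalent to
\[
P(i\mid\mathbf H_c=h_0)=P(i\mid\mathbf H_c\neq h_0).
\]
This equation is linear in $\beta$. It fails for the $\beta$ that produces $i$ when $\mathbf H_c=h_0$ and some other image otherwise. It therefore holds only on a null set of $\beta$. A union over $i$ and integration over $\gamma$ prove the claim.

Now fix a positive $\theta$ satisfying Eq.~\eqref{eq:confounded}, and two images $i\neq j$. Let $v$ be the table that is zero outside column $i$ and has
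\[
v_{h,i}=
\begin{cases}
1-P(h_0\mid i)&\text{if } h=h_0,\\
-P(h_0\mid i)&\text{otherwise.}
\end{cases}
\]
Then $O_k(v)=0$ for every image $k$, so $v\in V_o(\Pi)$. On the other hand,
\[
C_i(v)-C_j(v)=P(h_0)-P(h_0\mid i)\neq0.
\]
Hence $C_i=C_j$ defines a hyperplane of $V_o(\Pi)$. Outside these finitely many hyperplanes, all the $C_i$ are distinct. By Fubini's theorem, $\Pi_c$ consists of singletons for almost all models with $\Pi_o=\Pi$ in the relative measure. Since $\Pi$ has a cell with at least two images, these models are violations.
\end{proof}

The argument of \citet{CPE15} breaks down at its final step. Their auxiliary theorem, which concerns the ambient measure, depends on the polynomial that expresses $O_i=O_j$ being non-zero. They then eliminate parameters so as to enforce $\Pi_o=\Pi$, and appeal to the same reasoning. After the elimination, that polynomial vanishes identically for every pair in a common cell of $\Pi$, and these are the only pairs that can produce a violation.

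\begin{thebibliography}{9}

\bibitem[Chalupka et~al.(2015)]{CPE15}
K.~Chalupka, P.~Perona, and F.~Eberhardt.
\newblock Visual causal feature learning.
\newblock In \emph{Thirty-First Conference on Uncertainty in Artificial Intelligence}, pages 181--190, 2015. arXiv:1412.2309.

\bibitem[Chalupka et~al.(2016a)]{CPE16}
K.~Chalupka, P.~Perona, and F.~Eberhardt.
\newblock Multi-level cause-effect systems.
\newblock In \emph{International Conference on Artificial Intelligence and Statistics}, 2016a. arXiv:1512.07942.

\bibitem[Chalupka et~al.(2016b)]{CBPE16}
K.~Chalupka, T.~Bischoff, P.~Perona, and F.~Eberhardt.
\newblock Unsupervised discovery of El Ni\~no using causal feature learning on microlevel climate data.
\newblock In \emph{Thirty-Second Conference on Uncertainty in Artificial Intelligence}, 2016b. arXiv:1605.09370.

\bibitem[Chalupka et~al.(2017)]{CEP17}
K.~Chalupka, F.~Eberhardt, and P.~Perona.
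\newblock Causal feature learning: an overview.
\newblock \emph{Behaviormetrika}, 44:137--164, 2017.

\bibitem[Huang et~al.(2025)]{HLT25}
J.~Huang, J.~Lu, and A.~W. Tolbert.
\newblock Causal feature learning in the social sciences.
\newblock arXiv:2503.12784, 2025.

\bibitem[Ibeling and Icard(2021)]{II21}
D.~Ibeling and T.~Icard.
\newblock A topological perspective on causal inference.
\newblock In \emph{Advances in Neural Information Processing Systems 34}, 2021.

\bibitem[Kinney and Watson(2020)]{KW20}
D.~Kinney and D.~Watson.
\newblock Causal feature learning for utility-maximizing agents.
\newblock arXiv:2005.08792, 2020.

\bibitem[Meek(1995)]{Meek95}
C.~Meek.
\newblock Strong completeness and faithfulness in Bayesian networks.
\newblock In \emph{Eleventh Conference on Uncertainty in Artificial Intelligence}, pages 411--418, 1995.

\bibitem[Okamoto(1973)]{Okamoto73}
M.~Okamoto.
\newblock Distinctness of the eigenvalues of a quadratic form in a multivariate sample.
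\newblock \emph{The Annals of Statistics}, 1(4):763--765, 1973.

\end{thebibliography}

\end{document}
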